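# How Far from Independent Are the Extreme Scores of a Countable-Outcome Round-Robin Tournament?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study round-robin tournaments of $n$ equally strong players whose match outcomes have a fixed distribution on a countable subset of $[0,1]$. The number of extreme scores is known to be asymptotically Poisson, at a rate whose order does not depend on that distribution. We show how far this extends to the values of the scores. Let $R_n$ be, up to constants, the expected number of different outcomes seen in the tournament. If $k=o(n/\sqrt{R_n})$, the $k$ highest scores are close in total variation to the $k$ highest of $n$ independent scores. This condition is also necessary when the outcome set is finite, or when its positive distances from $1/2$ are linearly independent over the rationals. In these two cases, the Hellinger distance from the scores above a Gumbel level to the nearest Poisson process has exact order $(\sqrt{R_n}+\log n)/n$. On one fixed set of dyadic outcomes, suitable probabilities produce every threshold $n^\alpha$, $0<\alpha<1$. Other probabilities make the approximation of the two highest scores arbitrarily slow.

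*Keywords: Hellinger distance, Hoeffding decomposition, order statistics, Poisson process, total variation distance*

*MSC2020: 60G70; 05C20; 60C05*

## 1 Introduction and Background

Two players in a round-robin tournament share only one match. It is therefore natural to expect the highest scores to behave like the highest values of an independent sample, and the known limit theorems agree with this expectation.

Huber (1963) located the maximal score when every match ends in a win or a loss. Malinovsky (2022) found the limit laws of the extreme scores when draws are allowed. Malinovsky and Moon (2024) proved that the winner is unique with probability tending to one, and Amir and Malinovsky (2026) did so for every countable outcome set. Malinovsky (2026b) studied how many of the highest scores are distinct. Example 4.2 of that paper uses rationally independent rewards, so that a score determines the number of wins of each kind. We borrow this device.

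Our starting point is Malinovsky (2026a), who considered the number $W_n(t)$ of normalized scores above the Gumbel level $x_n(t)$. For every countable outcome set, he showed that $W_n(t)$ is within $O((\log\log n)^2/\log n)$ of the Poisson law with mean $e^{-t}$ in total variation. His bound for the Poisson law with mean $\mathbb EW_n(t)$ is $O(\log n/n)$. A total variation bound for a count often extends to the underlying point process. Here such an extension would also control the joint law of the highest scores.

Related comparisons are known for random graphs. McKay and Wormald (1997) and McKay and Skerman (2013) approximated degree sequences by models built from conditioned independent binomial variables. McKay and Wang (1996) enumerated classical tournaments with given scores. Isaev et al. (2021) compared the distribution function of a maximum with its independent counterpart in general discrete systems. When independent variables are subject to a single constraint, one expects $o(n)$ of them to remain nearly independent, as in Diaconis and Freedman (1987).

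A countable outcome set can impose infinitely many constraints, since for each margin of victory the numbers of wins and losses by that margin agree. We prove that these constraints limit the approximation whenever they can be read from the scores, and we prove an upper bound that matches in that case. In particular, the joint law of the two highest scores always approaches its independent counterpart, but no rate is valid for all countable outcome distributions.

Section 2 fixes the notation, Section 3 states the bounds, and Section 4 gives the examples. The proofs are in Section 5. They rest on two propositions, proved in Appendices B and C with the tools collected in Appendix A.

## 2 Model and Additional Notation

**Model $M_{[0,1]}$.** Player $i$ receives $X_{ij}$ from the match with player $j$, where $X_{ij}+X_{ji}=1$. Different matches are independent. The $X_{ij}$ have a common law that is symmetric about $1/2$, does not depend on $n$, and is carried by a countable set of atoms $D\subset[0,1]$ with $|D|>1$.

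We work with the centered outcomes and scores
$$Y_{ij}=X_{ij}-\tfrac12,\qquad S_i=\sum_{j\ne i}Y_{ij}.$$
Let $Y$ denote a centered outcome, $\pi$ its law and $\sigma^2$ its variance. Write $\Sigma_N=Y_1+\dots+Y_N$ for a sum of independent copies of $Y$. *Row $i$* is the family $(Y_{ij})_{j\ne i}$.

The positive values $a_1,a_2,\dots$ of $|Y|$ are the *margins*. Put $w_m=\mathbb P(|Y|=a_m)$ and
$$R_n=\sum_m\min\{1,n^2w_m\}.$$
Up to absolute constants, $R_n$ is the expected number of margins that occur in the tournament. We have $1\le R_n\le n^2$ for large $n$, and $R_n=o(n^2)$ by dominated convergence.

The *net count* of $a_m$ for player $i$ is
$$\#\{j:Y_{ij}=a_m\}-\#\{j:Y_{ij}=-a_m\}.$$
For a given $n$, call $m$ *readable* if $d_m=0$ in every integer relation $\sum_l d_la_l=0$ with $\sum_l|d_l|\le2n$. The net count of a readable margin is a function of the score. Define
$$R_n^\circ=\sum_{m\text{ readable}}\min\{1,n^2w_m\}.$$
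Our upper and lower bounds match under the condition
$$R_n=O(1+R_n^\circ).\tag{R}$$
It holds when $D$ is finite. It also holds when the margins are linearly independent over $\mathbb Q$, since then $R_n^\circ=R_n$.

For a level $x$ with
$$1\le x\le2\sqrt{\log n},\tag{1}$$
put $u=x\sigma\sqrt{n-1}$ and $p=\mathbb P(S_1>u)$. The *censored score* $U_i$ equals $S_i$ if $S_i>u$, and equals a symbol $*$ otherwise. Write $\mathbf U=(U_1,\dots,U_n)$. At the level
$$x_n(t)=\sqrt{2\log n}+\frac{t-\frac12\log(4\pi\log n)}{\sqrt{2\log n}}$$
(with $\pi=3.14\ldots$ in this formula only), let $\Xi_n(t)$ be the point process of the scores $S_i$ exceeding $u$. Its number of points is $W_n(t)$.

Let $\Delta_n(k)$ be the total variation distance between the $k$ largest order statistics of $S_1,\dots,S_n$ and those of $n$ independent copies of $S_1$. We normalize the Hellinger distance by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that
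$$\tfrac12d_H^2\le d_{\rm TV}\le d_H.\tag{2}$$

Positive constants $c,C$ may depend on the law of $Y$ and may change from line to line. Estimates hold for all sufficiently large $n$, uniformly over (1). The standard normal tail is denoted by $\bar\Phi$.

## 3 Main Results

All statements concern Model $M_{[0,1]}$. The lower bound applies to every approximation by independent variables, whatever their marginal laws.

**Theorem 1.** *For all large $n$, every $x$ satisfying (1), and every product probability measure $Q$,*
$$d_H(\mathcal L(\mathbf U),Q)\ge c\min\Bigl\{1,\;p\bigl(\sqrt{R_n^\circ}+x^2\bigr)\Bigr\}.$$
*If $p\sqrt{R_n^\circ}\to\infty$, then $\inf_Qd_{\rm TV}(\mathcal L(\mathbf U),Q)\to1$.*

**Theorem 2.** *For all large $n$ and every $x$ satisfying (1),*
$$d_H\bigl(\mathcal L(\mathbf U),\mathcal L(U_1)^{\otimes n}\bigr)\le C\,p\bigl(\sqrt{R_n}+x^2\bigr).$$

Under (R), the two theorems determine the Hellinger distance to independence up to constants throughout the range (1). At the Gumbel level they give the following.

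**Corollary 1.** *For fixed $t\in\mathbb R$ and all large $n$,*
$$c(t)\,\frac{\sqrt{R_n^\circ}+\log n}{n}\le\inf_\Pi d_H\bigl(\mathcal L(\Xi_n(t)),\mathcal L(\Pi)\bigr)\le C(t)\,\frac{\sqrt{R_n}+\log n}{n},$$
*where the infimum is over all Poisson processes on $\mathbb R$.*

Thus the Hellinger rate is never better than $\log n/n$. Under (R), this rate is attained exactly when $R_n=O(\log^2n)$.

**Corollary 2.** *Let $1\le k=k(n)\le n$.*

*(a) If $k\sqrt{R_n}=o(n)$, then $\Delta_n(k)\to0$.*

*(b) If $\Delta_n(k)\to0$, then $k(1+\sqrt{R_n^\circ})=o(n)$. If $k\sqrt{R_n^\circ}/n\to\infty$, then $\Delta_n(k)\to1$.*

*In particular, under (R), $\Delta_n(k)\to0$ if and only if $k=o(n/\sqrt{R_n})$.*

For finite $D$, including the classical and chess models, the condition is $k=o(n)$. For every countable $D$, part (a) covers all fixed $k$.

The exact orders above are for $d_H$; for $d_{\rm TV}$ they give the bounds implied by (2). We do not determine the threshold when (R) fails.

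## 4 Examples

Irrational outcomes are not needed for the lower bounds to take effect.

**Theorem 3.** *Let $D=\{\frac12\pm2^{-m^2}:m\ge1\}$.*

*(a) Let $0<\alpha<1$ and let $w_m$ be proportional to $m^{-1/(1-\alpha)}$. Then $\Delta_n(k)\to0$ if and only if $k=o(n^\alpha)$, and $\Delta_n(k)\to1$ if $k/n^\alpha\to\infty$. The infimum in Corollary 1 has order $n^{-\alpha}$.*

*(b) Let $0<\varepsilon_n\to0$, and let $k_n\to\infty$ with $k_n\le n$. There are positive weights $w_m$ for which*
$$\Delta_n(2)\ge\varepsilon_n\ \text{ for all large }n,\qquad \Delta_n(k_n)\to1.$$
*For these weights, each fixed $t$ and all large $n$, the total variation distance from $\Xi_n(t)$ to every Poisson process is at least $\varepsilon_n$.*

Hence the convergence for fixed $k\ge2$ is the most that holds throughout Model $M_{[0,1]}$. It cannot be given a rate, and it cannot be extended to any prescribed sequence $k_n\to\infty$.

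## 5 Proofs

Split the players into halves $\mathcal P_1,\mathcal P_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. By Result 1 in Appendix A, for bounded $j$ and $b$,
$$\mathbb P(\Sigma_{n-j}>u+b)\sim p\sim\bar\Phi(x).\tag{3}$$
Thus conditioning on a bounded number of a player's matches changes the probability of exceeding $u$ by a factor $1+o(1)$, uniformly in their outcomes. We also have
$$p\ge n^{-3},\qquad\log(e/p)\asymp x^2,\qquad e^{-x^2/2}\asymp xp,\qquad px^2\le C.\tag{4}$$

**Proof of Theorem 1.** Let $P=\mathcal L(\mathbf U)$, let $P_1,P_2$ be its marginals on the two halves, and put $P_0=P_1\otimes P_2$. Set $\theta=p(\sqrt{R_n^\circ}+x^2)$. We distinguish $P$ from $P_0$ by the following statistic.

**Proposition 1.** *There is a bounded function $T$ of $\mathbf U$ such that*
$$\mathbb E_PT\le-c\theta^2,\qquad \operatorname{Var}_PT\le C(\theta^2+\theta^3),\qquad \mathbb E_{P_0}T=0,\qquad\mathbb E_{P_0}T^2\le C\theta^2.$$

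*Proof.* See Appendix B.

Write $P-P_0=(\sqrt P-\sqrt{P_0})(\sqrt P+\sqrt{P_0})$. The Cauchy–Schwarz inequality gives
$$(\mathbb E_PT)^2\le2\,d_H^2(P,P_0)\,\bigl(\mathbb E_PT^2+\mathbb E_{P_0}T^2\bigr).$$
Therefore
$$d_H^2(P,P_0)\ge c\min\{1,\theta^4/(\theta^2+\theta^3)\}\ge c\min\{1,\theta^2\}.$$
A product measure has the form $Q=Q_1\otimes Q_2$, and
$$d_H(P,P_0)\le d_H(P,Q)+d_H(Q_1,P_1)+d_H(Q_2,P_2)\le3\,d_H(P,Q).$$
This proves the first assertion.

If $\theta\to\infty$, Chebyshev's inequality for the event $\{T\le\frac12\mathbb E_PT\}$ gives $d_{\rm TV}(P,P_0)\to1$. To pass to $Q$, merge all values that $U_1$ cannot take into one symbol, so that $Q$ is discrete. Let $\mu=\min\{P,Q\}$ have total mass $\beta=1-d_{\rm TV}(P,Q)>0$ and marginals $\mu_1\le P_1$, $\mu_2\le P_2$.

For $r=1,2$, the set on which $\mu_r<\beta Q_r/4$ has $\mu_r$-mass at most $\beta/4$. Hence, on a set of $\mu$-mass at least $\beta/2$,
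$$\mu\le Q_1\otimes Q_2\le16\beta^{-2}P_0.$$
Since also $\mu\le P$, it follows that $1-d_{\rm TV}(P,P_0)\ge\beta^3/32$. Thus $\beta\to0$ uniformly in $Q$. ∎

**Proof of Theorem 2.** Define the increasing concave function
$$\omega(q)=q\bigl(\sqrt{R_n}+\log(e/q)\bigr)+n^{-5},\qquad0\le q\le1.$$
By (4), it suffices to bound the distance by $C\omega(p)$.

We use *partial tournaments*, in which matches are played only along the edges of a graph on $\{1,\dots,n\}$. The score $S_i$ is the sum of a constant, the outcomes of the matches of $i$, and a fixed number of *private* copies of $Y$, which are independent of everything else. Each score has at most $n$ random summands. We censor at $u$ as before and put $p_i=\mathbb P(S_i>u-1)$.

For adjacent $j<i$, let $\mathcal F_{ij}$ be generated by the matches among players $1,\dots,i-1$ and the matches $\{l,i\}$ with $l<j$. Let $N_{ij}$ and $N_{ji}$ be the numbers of random summands of $S_i$ and $S_j$, respectively, that $\mathcal F_{ij}$ does not reveal.

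**Proposition 2.** *In a partial tournament, suppose that $N_{ij},N_{ji}\ge n^{1/4}$ for all adjacent $j<i\le k$. Then*
$$d_H^2\Bigl(\mathcal L(U_1,\dots,U_k),\bigotimes_{i\le k}\mathcal L(U_i)\Bigr)\le C\sum_{\substack{j<i\le k\\ j,\,i\text{ adjacent}}}\frac{\omega(p_i)\,\omega(p_j)}{N_{ij}N_{ji}}.$$

*Proof.* See Appendix C.

In the full tournament, replace $(Y_{ij},Y_{ji})$ by two independent copies of $Y$ whenever $i$ and $j$ lie in different halves. Call the resulting censored vector $\mathbf U'$. Every player now has at least $\lfloor n/2\rfloor$ private summands, and $p_i\le2p$ by (3). Proposition 2 gives
$$d_H\bigl(\mathcal L(\mathbf U'),\mathcal L(U_1)^{\otimes n}\bigr)\le C\omega(p).\tag{5}$$

It remains to compare $\mathbf U$ with $\mathbf U'$. Condition on the matches inside the halves, and let $v_i$ be the centered score of $i$ in those matches. Conditionally, $\mathbf U$ comes from a partial tournament on a complete bipartite graph with constants $v_i$, and the law of $\mathbf U'$ is the product of its marginals. From now on $p_i$ refers to this conditional model. It is a function of $v_i$, and $\mathbb Ep_i\le2p$.

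There are now no private summands, so the denominators in Proposition 2 are small for the last players. We compensate by placing last those who are least likely to exceed $u$. Let $\ell_i$ be the rank of $v_i$ in its half, counted from the smallest, with ties broken by label. Put $L=\lceil n^{1/4}\rceil$, and fix a small constant $\delta>0$. Let $\mathcal E$ be the event that, for every integer $\ell\in[L,\delta n]$, each half contains at least $\ell$ players with
$$v_i<-\sigma\sqrt{(n/2)\log(n/\ell)}.$$

By Result 1, the expected number of such players in a half is asymptotic to $(n/2)\bar\Phi(\sqrt{\log(n/\ell)})$. It is at least $2\ell$ if $\delta$ is small enough. The scores within a half are negatively associated (Malinovsky and Rinott, 2023, Proposition 1). Hence the Chernoff bound applies (Dubhashi and Ranjan, 1998): a count of this kind with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. We obtain
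$$\mathbb P(\mathcal E^c)\le2ne^{-L/4}\le p^2.$$

On $\mathcal E$, if $\ell_i\le\ell$ and $L\le\ell\le\delta n$, then Result 1 and (4) give
$$p_i\le C\,\bar\Phi\bigl(\sqrt2\,x+\sqrt{\log(n/\ell)}\bigr)\le Ce^{-x^2}\sqrt{\ell/n}\le Cx^2p^2\sqrt{\ell/n}.\tag{6}$$
In both vectors, replace the entries of the $2L$ players with $\ell_i\le L$ by $*$. Since $L^{3/2}\le\sqrt n$, (6) shows that this changes each conditional law by at most $Cx^2p^2$ in total variation, and hence in $d_H^2$.

Order the players by decreasing rank, so that those $2L$ players come last. If $j$ precedes $i$ and they lie in different halves, then $N_{ij}=\ell_j$ and $N_{ji}=\ell_i$. Apply Proposition 2 with $k=n-2L$. On $\mathcal E$, the squared Hellinger distance between the conditional laws of $\mathbf U$ and $\mathbf U'$ is at most
$$Cx^2p^2+C\Psi_1\Psi_2,\qquad\text{where }\ \Psi_r=\sum_{i\in\mathcal P_r,\ \ell_i>L}\frac{\omega(p_i)}{\ell_i}.$$

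For $L<\ell_i\le\delta n$, (4) and (6) give $p_i\le Cp\sqrt{\ell_i/n}$, and so $\omega(p_i)\le C\omega(p)(\ell_i/n)^{1/4}$. Consequently, on $\mathcal E$,
$$\Psi_r\le C\omega(p)+\frac1{\delta n}\sum_{i\in\mathcal P_r}\omega(p_i).$$
The right-hand sides for $r=1,2$ are independent. By Jensen's inequality, each has expectation at most $C\omega(p)$. Averaging and using the joint convexity of $d_H^2$, we get
$$d_H^2\bigl(\mathcal L(\mathbf U),\mathcal L(\mathbf U')\bigr)\le2\mathbb P(\mathcal E^c)+Cx^2p^2+C\omega(p)^2\le C\omega(p)^2.$$
Together with (5), this proves the theorem. ∎

For two exchangeable vectors, passing to the multisets of their entries changes neither $d_H$ nor $d_{\rm TV}$, because a uniformly random ordering recovers the laws of the vectors. We use this fact in the next two proofs.

**Proof of Corollary 1.** At $x=x_n(t)$ we have $p\sim e^{-t}/n$ and $x^2\sim2\log n$.

The relative entropy of $\mathrm{Bin}(n,q)$ with respect to $\mathrm{Poisson}(nq)$ is at most $q^2/(1-q)$ (Kontoyiannis et al., 2005, Theorem 1), and relative entropy dominates $d_H^2$. Consider a Poisson process whose mean measure has mass $\lambda\le n/2$. Compare it with the process formed by $n$ independent variables, each equal to $*$ with probability $1-\lambda/n$ and otherwise drawn from the normalized mean measure. Given the number of points, the two processes have the same law. Their Hellinger distance is therefore at most $\sqrt2\,\lambda/n$.

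The upper bound now follows from Theorem 2. If $\lambda$ is at most a constant $\lambda_0(t)$, the lower bound follows from Theorem 1, since $1/n=o(\log n/n)$. If $\lambda>\lambda_0(t)$ and $\lambda_0(t)$ is large, the numbers of points are already at distance at least $1/2$, because $\mathbb EW_n(t)\le2e^{-t}$. ∎

**Proof of Corollary 2.** Let $W$ count the scores above $u$. In the tournament and in the independent sample, $\mathbb EW=np$ and $\operatorname{Var}W\le2np$, by (7) in Appendix A.

(a) Put $k'=\max\{k,(n/\sqrt{R_n})^{1/2}\}$. Then $k'\to\infty$ and $k'\sqrt{R_n}=o(n)$. Choose $x$ with $\bar\Phi(x)=2k'/n$. The bound in Theorem 2 tends to zero, and $\mathbb P(W\ge k)\to1$. On this event the censored scores determine the $k$ highest scores.

(b) Suppose that $k(1+\sqrt{R_n^\circ})/n$ is bounded away from zero along a subsequence. There $k\to\infty$, since $R_n=o(n^2)$. Choose $x$ with $\bar\Phi(x)=k/(8n)$, which is consistent with (1). In both models $\mathbb P(W\le k)\to1$, and on this event the $k$ highest scores determine the multiset of censored scores. Hence
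$$\Delta_n(k)\ge d_{\rm TV}\bigl(\mathcal L(\mathbf U),\mathcal L(U_1)^{\otimes n}\bigr)-o(1).$$
Both assertions follow from Theorem 1 and (2). ∎

**Proof of Theorem 3.** In an integer relation $\sum d_l2^{-l^2}=0$, the last nonzero coefficient $d_l$ is divisible by $2^{2l-1}$. Thus every $m>1+\frac12\log_2n$ is readable. In (a), this gives $R_n^\circ\asymp R_n\asymp n^{2(1-\alpha)}$, and the two corollaries apply.

For (b), let $\mathcal M_n$ be the set of readable $m$ with $w_m\le1/(16n^2)$, and put $\tau_n=\sum_{m\in\mathcal M_n}w_m$. We first show that $\Delta_n(2)\ge\tau_n/300$ for large $n$.

Choose $x$ with $\bar\Phi(x)=1/(8n)$. Let $\mathcal H$ be the event that the two highest scores exceed $u$ and both have a nonzero net count at some common $m\in\mathcal M_n$. This event depends only on those two scores. For the independent sample, (3) and the union bound give
$$\mathbb P(\mathcal H)\le\binom n2\sum_{m\in\mathcal M_n}(2pnw_m)^2\le\frac14\binom n2p^2\tau_n.$$

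In the tournament, condition on $|Y_{12}|=a_m$, where $m\in\mathcal M_n$. The scores of a fixed group of players are independent given their mutual matches, so (3) yields the following estimates.

- Players 1 and 2 both exceed $u$ with probability $(1+o(1))p^2$.
- They do so while one of them has another match of margin $a_m$ with probability $O(nw_mp^2)=o(p^2)$.
- They do so together with a third player with probability at most $(1+o(1))np^3=(\frac18+o(1))p^2$.

The events that exactly a given pair exceeds $u$ are disjoint. Hence $\mathbb P(\mathcal H)\ge\frac34\binom n2p^2\tau_n$ in the tournament. Since $np\to1/8$, the bound on $\Delta_n(2)$ follows.

Now put $\delta_n=\max\{\sqrt{\varepsilon_n},1/k_n\}$, and choose $n_1<n_2<\cdots$ so that $\delta_n\le2^{-j}$ for $n\ge n_j$. Divide the indices into consecutive blocks. Let block $j$ contain $16n_{j+1}^2$ indices, which share the mass $2^{-j}$ equally.

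For $n_j\le n<n_{j+1}$, at least half of block $j$ lies in $\mathcal M_n$. Therefore $\tau_n\ge\delta_n/2$ and $R_n^\circ\ge n^2\tau_n\ge n^2\delta_n/2$. It follows that $\Delta_n(2)\ge\sqrt{\varepsilon_n}/600\ge\varepsilon_n$ for large $n$. Since $k_n^2R_n^\circ/n^2\ge k_n/2$, Corollary 2 gives $\Delta_n(k_n)\to1$. By Corollary 1 and (2), the total variation distance to any Poisson process is at least $c(t)\sqrt{\varepsilon_n}$, which eventually exceeds $\varepsilon_n$. ∎

## Appendix A. Auxiliary Results

**Result 1** (Cramér; see Petrov, 1975, Chapter VIII). *For fixed $K$, as $N\to\infty$,*
$$\mathbb P(\Sigma_N>z\sigma\sqrt N)\sim\bar\Phi(z)\quad\text{uniformly for }|z|\le K\sqrt{\log N}.$$

**Result 2** (Jayram, 2009; Foster et al., 2024; see also Blanc et al., 2025, Theorem 7). *If $P$ and $Q$ are laws of a discrete vector $(V_1,\dots,V_k)$, then*
$$d_H^2(P,Q)\le7\sum_{i=1}^k\mathbb E_P\,d_H^2\bigl(P(V_i\in\cdot\mid V_{<i}),\,Q(V_i\in\cdot\mid V_{<i})\bigr).$$

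**Result 3** (Hoeffding decomposition; see Efron and Stein, 1981). *The space $L^2$ of finitely many independent variables is an orthogonal sum of subspaces indexed by the subsets of the variables. Conditional expectation given a set of variables retains exactly the components indexed by its subsets.*

A nonempty set of matches is contained in at most two rows. Hence, if each $F_i$ is a function of row $i$,
$$\operatorname{Var}\sum_iF_i\le2\sum_i\operatorname{Var}F_i.\tag{7}$$

We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. If $0\preceq K\preceq K'$, then $\|K\|_{\rm HS}\le\|K'\|_{\rm HS}$. The norm $\|\cdot\|_2$ is taken with respect to $\pi$ or $\pi\otimes\pi$.

The next lemma is an analogue, for threshold events, of the level-one and level-two inequalities of Talagrand (1996).

**Lemma 1.** *Let $n^{1/4}\le N\le n$, $v\in\mathbb R$, $E=\{\Sigma_N>v\}$ and $q=\mathbb P(E)$. Put*
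$$A(y)=\mathbb P(E\mid Y_1=y),\qquad B(y,y')=\mathbb P(E\mid Y_1=y,Y_2=y')-A(y)-A(y')+q.$$
*Then $\|B\|_2\le C\bigl(q\log(e/q)+n^{-5}\bigr)/N$. If $q\ge n^{-10}$, then also $\|A-q\|_2^2\le Cq^2\log(e/q)/N$.*

*Proof.* By Result 3, for $2\le M\le N$,
$$M\|A-q\|_2^2+\binom M2\|B\|_2^2\le\mathbb E\bigl[\mathbb P(E\mid Y_1,\dots,Y_M)^2\bigr].\tag{8}$$
For $M=N$ the right-hand side is $q$. This settles the cases $q<n^{-10}$ and $q\ge1/100$.

In the remaining case, the central limit theorem and Hoeffding's inequality show that $z=v/(\sigma\sqrt N)$ lies in $[2,C\sqrt{\log n}]$. Thus $q\sim\bar\Phi(z)$ and $z^2\asymp\log(e/q)$. Take $M=\lfloor N/z^2\rfloor$, and put $h=|\Sigma_M|/(\sigma\sqrt{N-M})$.

Outside an event of probability at most $2n^{-20}\le2q^2$, we have $|\Sigma_M|\le\sqrt{10M\log n}$. There Result 1 gives
$$\mathbb P(E\mid Y_1,\dots,Y_M)\le2\bar\Phi(z-h)\le2\bar\Phi(z)e^{(z+1)h}\le3q\,e^{C|\Sigma_M|/\sqrt M}.$$
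The middle inequality holds because the normal hazard rate is at most $z+1$ on $(-\infty,z]$. By Hoeffding's lemma, $\mathbb Ee^{2C|\Sigma_M|/\sqrt M}$ is bounded. The right-hand side of (8) is therefore at most $Cq^2$, and both estimates follow. ∎

## Appendix B. Proof of Proposition 1

Let $f$ be a bounded function of a censored score with values in a Hilbert space. Put
$$g_i=f(U_i)-\mathbb Ef(U_i),\qquad T=\sum_{i\in\mathcal P_1,\ j\in\mathcal P_2}\langle g_i,g_j\rangle,$$
and define
$$\gamma(y)=\mathbb E[g_1\mid Y_{12}=y],\qquad\Gamma_y=\mathbb E[g_1\otimes g_1\mid Y_{12}=y],\qquad\rho_i=\Bigl\langle g_i,\sum_j\gamma(Y_{ji})\Bigr\rangle.$$
The last sum runs over the half not containing $i$. Clearly $\mathbb E_{P_0}T=0$. We claim that
$$\mathbb E_PT=|\mathcal P_1||\mathcal P_2|\,\mathbb E\langle\gamma(Y),\gamma(-Y)\rangle,\tag{9}$$
$$\mathbb E_{P_0}T^2+\operatorname{Var}_PT\le Cn^2\,\mathbb E\|\Gamma_Y\|_{\rm HS}^2+Cn\max_i\mathbb E\rho_i^2.\tag{10}$$

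Rows $i$ and $j$ are independent given $Y_{ij}$. This proves (9), and shows that $h_{ij}=\langle g_i,g_j\rangle$ satisfies
$$\mathbb Eh_{ij}^2=\mathbb E\langle\Gamma_Y,\Gamma_{-Y}\rangle_{\rm HS}\le\mathbb E\|\Gamma_Y\|_{\rm HS}^2.$$
By (7), the covariance operator of $\sum_{i\in\mathcal P_r}g_i$ is at most $2|\mathcal P_r|\,\mathbb E\Gamma_Y$. Hence $\mathbb E_{P_0}T^2\le n^2\|\mathbb E\Gamma_Y\|_{\rm HS}^2$.

For the variance under $P$, set
$$h'_{ij}=h_{ij}-\mathbb E[h_{ij}\mid\text{row }i]-\mathbb E[h_{ij}\mid\text{row }j]+\mathbb E[h_{ij}\mid Y_{ij}].$$
Then
$$T=\sum_{i,j}h'_{ij}+\sum_{i=1}^n\rho_i-\sum_{i,j}\mathbb E[h_{ij}\mid Y_{ij}],$$
where the double sums run over $\mathcal P_1\times\mathcal P_2$.

The function $h'_{ij}$ consists of those Hoeffding components of $h_{ij}$ whose set of matches is covered by $\{i,j\}$ but by neither player alone. A given set has at most four such pairs: choose a player from one fixed match of the set, and then a player from a match still uncovered. The first sum therefore has variance at most $4\sum\mathbb Eh_{ij}^2$. The second is controlled by (7), and the third has independent terms. This proves (10).

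We now choose $f$ according to the size of $R_n^\circ$. The constant $K\ge1$ is fixed in Case 2.

**Case 1: $R_n^\circ\le Kx^4$.** Here $\theta\asymp px^2$. Put $d=\sigma\sqrt{n-1}/x$ and take the real function
$$f(U_i)=\frac x{\sqrt n}\min\Bigl\{1,\frac{(S_i-u)_+}d\Bigr\}.$$
Then $\gamma$ extends to a Lipschitz function on $[-\frac12,\frac12]$, and almost everywhere
$$\gamma'(y)=\frac{x}{d\sqrt n}\,\mathbb P(u<\Sigma_{n-2}+y\le u+d)\asymp\frac{px^2}n\asymp\frac\theta n.$$
We used Result 1 and the inequality $\bar\Phi(x+1/x)\le\bar\Phi(x)/e$.

Since $\mathbb E\gamma(Y)=0$, we have $|\gamma|\le C\theta/n$. With $Y'$ an independent copy of $Y$,
$$\mathbb E[\gamma(Y)\gamma(-Y)]=\tfrac12\mathbb E\bigl[(\gamma(Y)-\gamma(Y'))(\gamma(-Y)-\gamma(-Y'))\bigr]\le-c\theta^2/n^2.$$
By (3), $\Gamma_y\le Cpx^2/n\le C\theta/n$. Also $\mathbb E\rho_i^2\le C\theta^2\,\mathbb Eg_i^2\le C\theta^3/n$. Substitution into (9) and (10) proves the proposition in this case.

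**Case 2: $R_n^\circ>Kx^4$.** Put $\nu=\sqrt{R_n^\circ}/n\le1$. Then $\theta\asymp np\nu$ and $x^2/n\le\nu/\sqrt K$. Let $(\mathbf e_m)$ be the standard basis of $\ell^2$. Define
$$\xi(\pm a_m)=\pm\min\{1,(n^2w_m)^{-1/2}\}\,\mathbf e_m\quad\text{for readable }m,$$
and let $\xi=0$ at all other outcomes. The function $\xi$ is odd, and
$$\|\xi(y)\|\le1,\qquad\|\xi\|_2=\nu,\qquad\mathbb E[\xi\otimes\xi]\preceq n^{-2}I,\qquad\|\mathbb E[\xi\otimes\xi]\|_{\rm HS}\le\nu/n.\tag{11}$$
In particular, the operator $\Lambda\phi=\mathbb E[\phi(Y)\xi(Y)]$ from $L^2(\pi)$ to $\ell^2$ has norm at most $1/n$.

By readability, $Z_i=\sum_j\xi(Y_{ij})$ is a function of $S_i$. We take
$$f(U_i)=\mathbf 1\{S_i>u\}\,Z_i.$$

*The mean.* Let $A$ and $B$ be as in Lemma 1 with $N=n-1$ and $v=u$. By (3), $A=(1+o(1))p$ uniformly. By the lemma, $\|B\|_2\le Cpx^2/n$. Also $\mathbb Ef(U_1)=(n-1)\Lambda(A-p)$, so
$$\|\mathbb Ef(U_1)\|^2\le\|A-p\|_2^2\le Cp^2x^2/n.\tag{12}$$
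For $j\ge3$,
$$\mathbb E[\mathbf 1\{S_1>u\}\,\xi(Y_{1j})\mid Y_{12}=y]=\Lambda B(y,\cdot)+\Lambda(A-p).$$
It follows that $\gamma=p\xi+\eta$, where
$$\eta(y)=(A(y)-p)\xi(y)-\Lambda(A-p)+(n-2)\Lambda B(y,\cdot).$$
The first two terms form the centered version of $(A-p)\xi$. Thus
$$\|\eta\|_2\le o(p\nu)+\|B\|_2\le\bigl(o(1)+C/\sqrt K\bigr)p\nu,$$
with $C$ independent of $K$. Fix $K$ so large that $\|\eta\|_2\le p\nu/5$ for large $n$. Since $\xi$ is odd,
$$\mathbb E\langle\gamma(Y),\gamma(-Y)\rangle\le-p^2\nu^2\bigl(1-\tfrac25-\tfrac1{25}\bigr)\le-\tfrac12p^2\nu^2,\qquad\|\gamma\|_2\le2p\nu.\tag{13}$$
By (9), $\mathbb E_PT\le-c\theta^2$.

*The operators $\Gamma_y$.* Let $Z'=\sum_{l\le n-2}\xi(Y_l)$ and $M_y=\mathbb E[\mathbf 1\{\Sigma_{n-2}>u-y\}\,Z'\otimes Z']$. Expand $Z'\otimes Z'$ as a double sum.

The terms with equal indices sum to a positive operator bounded by $2np\,\mathbb E[\xi\otimes\xi]$. Since $\xi$ is centered, each remaining term equals $(\Lambda\otimes\Lambda)B_y$, where $B_y$ is the function in Lemma 1 for $N=n-2$ and $v=u-y$. Therefore
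$$\|M_y\|_{\rm HS}\le2p\nu+\|B_y\|_2\le Cp\nu.$$
Moreover,
$$\Gamma_y\preceq3\bigl(M_y+A(y)\,\xi(y)\otimes\xi(y)+\mathbb Ef(U_1)\otimes\mathbb Ef(U_1)\bigr).$$
With (12), this gives $\|\Gamma_y\|_{\rm HS}\le Cp(\nu+\|\xi(y)\|^2)$. By (11),
$$n^2\,\mathbb E\|\Gamma_Y\|_{\rm HS}^2\le Cn^2p^2\nu^2\le C\theta^2.\tag{14}$$

*The variables $\rho_i$.* Let $G=\sum_j\gamma(-Y_{ij})$, summed over the half not containing $i$. Its summands are independent and centered, and
$$\rho_i=\mathbf 1\{S_i>u\}\langle Z_i,G\rangle-\langle\mathbb Ef(U_i),G\rangle.$$
By (12) and (13), the last term has second moment at most $Cp^4x^2\nu^2\le Cp^2\nu^2$.

Expand $\langle Z_i,G\rangle$ as a double sum. Its terms involving two different matches are orthogonal unless they involve the same pair of matches. By (11), their sum has second moment at most
$$2n^2\,\mathbb E\langle\xi(Y),\gamma(Y')\rangle^2\le2\|\gamma\|_2^2\le8p^2\nu^2.$$
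The other terms have absolute values $\zeta_j=|\langle\xi(Y_{ij}),\gamma(-Y_{ij})\rangle|$, with $\mathbb E\zeta_j\le2p\nu^2$ and $\mathbb E\zeta_j^2\le4p^2\nu^2$. Conditioning on at most two matches and using (3), we get
$$\mathbb E\Bigl[\mathbf 1\{S_i>u\}\Bigl(\sum_j\zeta_j\Bigr)^2\Bigr]\le2p\,\mathbb E\Bigl(\sum_j\zeta_j\Bigr)^2\le8(np^3\nu^2+n^2p^3\nu^4).$$
As $\nu\le1$, these bounds yield $n\,\mathbb E\rho_i^2\le C(\theta^2+\theta^3)$. Together with (10) and (14), this completes the proof. ∎

## Appendix C. Proof of Proposition 2

For discrete variables $V$ and $V'$, put
$$J(V;V')=d_H^2\bigl(\mathcal L(V,V'),\mathcal L(V)\otimes\mathcal L(V')\bigr)=\mathbb E\,d_H^2\bigl(\mathcal L(V\mid V'),\mathcal L(V)\bigr).$$
Let $J(V;V'\mid\mathcal F)$ be the expectation of this quantity computed under the conditional law given $\mathcal F$. We begin with two players.

**Lemma 2.** *Let $S=Y_1+\dots+Y_N$ and $S'=Y'_1+\dots+Y'_{N'}$, where $n^{1/4}\le N,N'\le n$. The summands are copies of $Y$, independent except that $Y'_1=-Y_1$. Let $V$ and $V'$ be $S$ and $S'$ censored at arbitrary levels $v$ and $v'$. Put $q_+=\mathbb P(S>v-1)$ and $q'_+=\mathbb P(S'>v'-1)$. Then*
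$$J(V;V')\le C\,\frac{\omega(q_+)\,\omega(q'_+)}{NN'}.$$

*Proof.* Use the notation $E,q,A,B$ of Lemma 1, and note that $q\le q_+$ and $A\le q_+$. For a value $s$ of $V$, define
$$b_s(y)=\frac{\mathbb P(V=s\mid Y_1=y)}{\mathbb P(V=s)}-1,$$
and define $b'$ in the same way from $V'$ and $Y_1'$. The density of $\mathcal L(V,V')$ with respect to the product of its marginals is
$$1+\sum_y\pi(y)\,b_V(y)\,b'_{V'}(-y).$$

Let $\mathcal C$ consist of the points $\pm a_m$ with $n^2w_m\ge1$, together with $0$ if it is an atom. Then $|\mathcal C|\le3R_n$ and $\pi(\mathcal C^c)\le R_n/n^2$. Split the sum above into its part $L_1$ over $\mathcal C$ and the remainder $L_2$. Since $(\sqrt{1+z}-1)^2\le\min\{z^2,|z|\}$ for $z\ge-1$,
$$J(V;V')\le4\,\mathbb EL_1^2+2\,\mathbb E|L_2|,\tag{15}$$
where $V$ and $V'$ are independent in these expectations.

Separating $s=*$ from the other values gives
$$\mathbb E|b_V(y)|\le|A(y)-q|+A(y)+q\le2q_+.$$
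Hence
$$\mathbb E|L_2|\le4q_+q'_+R_n/n^2\le4\,\omega(q_+)\omega(q'_+)/(NN').\tag{16}$$

Regard $b_V$ as an element of $L^2(\mathcal C,\pi)$ and put $\mathcal K=\mathbb E[b_V\otimes b_V]$. Define $\mathcal K'$ likewise. Reflection is an isometry of this space, so $\mathbb EL_1^2\le\|\mathcal K\|_{\rm HS}\|\mathcal K'\|_{\rm HS}$.

If $q<1$, the value $*$ contributes $(A-q)\otimes(A-q)/(1-q)$ to $\mathcal K$. Its norm is at most $q/N$, because $N\|A-q\|_2^2\le q(1-q)$ by Result 3.

For the contribution of $E$, put $\phi_l(y)=\mathbf 1\{Y_l=y\}/\pi(y)-1$ and $\bar\phi=N^{-1}\sum_l\phi_l$. By exchangeability, $b_V=\mathbb E[\bar\phi\mid V]$. Jensen's inequality gives
$$\mathbb E[\mathbf 1_E\,b_V\otimes b_V]\preceq\mathbb E[\mathbf 1_E\,\bar\phi\otimes\bar\phi]=\frac1N\mathbb E[A(Y_1)\,\phi_1\otimes\phi_1]+\frac{N-1}N\mathbb E[\mathbf 1_E\,\phi_1\otimes\phi_2].$$
For $g$ supported on $\mathcal C$ we have $\langle g,\phi_1\rangle=g(Y_1)-\mathbb Eg(Y_1)$. Thus the first operator on the right lies between $0$ and $(q_+/N)I$. The kernel of $\mathbb E[\mathbf 1_E\,\phi_1\otimes\phi_2]$ is the restriction of $B$ to $\mathcal C^2$. By Lemma 1,
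$$\|\mathcal K\|_{\rm HS}\le\frac{q+q_+\sqrt{|\mathcal C|}}N+\|B\|_2\le\frac{C\omega(q_+)}N.$$
The same argument applies to $\mathcal K'$. Now (15) and (16) give the lemma. ∎

We return to the partial tournament. By Result 2, the squared distance in Proposition 2 is at most $7\sum_{i\le k}J(U_i;U_{<i})$.

Let $\mathcal G_i$ be generated by the matches among players $1,\dots,i-1$. It is independent of $U_i$. Adjoining it to $U_{<i}$ can only increase $J$, so
$$J(U_i;U_{<i})\le\mathbb E\,d_H^2\bigl(\mathcal L(U_{<i}\mid U_i,\mathcal G_i),\,\mathcal L(U_{<i}\mid\mathcal G_i)\bigr).$$
The second law is a product measure. Another application of Result 2 gives
$$J(U_i;U_{<i})\le7\sum_{j<i}\mathbb E\,d_H^2\bigl(\mathcal L(U_j\mid U_{<j},U_i,\mathcal G_i),\,\mathcal L(U_j\mid\mathcal G_i)\bigr).$$

Use the definition of $\mathcal F_{ij}$ for all $j<i$, adjacent or not. Replacing $\mathcal G_i$ by the larger $\sigma$-field $\mathcal F_{ij}$ leaves the second law unchanged, and by convexity it can only increase the expectation.

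Given $\mathcal F_{ij}$, the vector $U_{<j}$ depends only on the private summands of players $l<j$ and on their matches against players after $i$. It is therefore conditionally independent of $(U_i,U_j)$, and can be removed from the conditioning. We have shown that
$$d_H^2\Bigl(\mathcal L(U_1,\dots,U_k),\bigotimes_{i\le k}\mathcal L(U_i)\Bigr)\le49\sum_{j<i\le k}J(U_i;U_j\mid\mathcal F_{ij}).$$

A term vanishes if $i$ and $j$ are not adjacent. Otherwise Lemma 2 applies conditionally on $\mathcal F_{ij}$, with $N=N_{ij}$, $N'=N_{ji}$ and
$$q_+=\mathbb P(S_i>u-1\mid\mathcal F_{ij}),\qquad q'_+=\mathbb P(S_j>u-1\mid\mathcal F_{ij}).$$
These two variables depend on disjoint sets of matches, and their means are $p_i$ and $p_j$. By independence and the concavity of $\omega$,
$$\mathbb E[\omega(q_+)\omega(q'_+)]\le\omega(p_i)\,\omega(p_j).$$
Summing over adjacent pairs proves the proposition. ∎
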